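\documentclass[reqno]{amsart}
\usepackage{amssymb,hyperref}
\def\N{{\mathbb N}}
\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\Ima}{Im}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title[Uniform constant rank and Lagrange multipliers]{Uniform constant rank and Lagrange multipliers without continuity of the differential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove the Lagrange multiplier rule in normal form for an equality constraint between Banach spaces which is Fr\'echet differentiable at every point near the solution, but whose differential need be neither continuous nor surjective. We assume one of two uniform constant rank conditions. The first concerns the images of the differentials; it requires no complemented subspace and also gives an error bound. The second requires the differentials to be bounded, and uniformly bounded below on a common complement of their kernels. Examples show that the rule can fail without uniform bounds. An application to an infinite-horizon variational problem is given.
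\end{abstract}
\maketitle
\noindent Classification MSC 2020: 49K27, 47J07, 58C15.

\section{Introduction}
Let $X,Y$ be real Banach spaces, $A\subset X$ an open set, $J:A\to\R$ and $f:A\to Y$. At a local solution $\hat x$ of
\[
(M)\quad\left\{\begin{array}{rl}
\text{Maximize}&J(x)\\
\text{subject to}&f(x)=0,
\end{array}\right.
\]
we seek $\lambda\in Y^*$ with $DJ(\hat x)=\lambda\circ Df(\hat x)$, although $Df(\hat x)$ may not be onto. Blot \cite[Theorem 4.1]{Bl} obtains such a multiplier under three assumptions on the constraint: $f$ is of class $C^1$; the kernel and the image of $Df(\hat x)$ are closed and complemented; and the nearby images $\Ima Df(x)$ meet a fixed complement of $\Ima Df(\hat x)$ only at $0$. We replace the first assumption by mere differentiability near $\hat x$, and we dispense with the complements. The rank condition then has to be stated with uniform constants, which exist automatically in Blot's setting.

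First, in Section 3, we prove two rank theorems for everywhere differentiable mappings. In one, the images of the differentials are uniformly closed and stay near a fixed subspace. In the other, the differentials are bounded, and uniformly bounded below on a common complement of their kernels.

Next, in Section 4, we deduce our main result, Theorem \ref{main}. It gives the multiplier under either of two corresponding conditions, (Im) and (Ker). For instance, it suffices that the images $\Ima Df(x)$ be uniformly closed and converge in gap to $\Ima Df(\hat x)$. The operators themselves need not converge, nor even be bounded.

Then, in Section 5, we examine the assumptions on examples. In particular Blot's theorem becomes false if ``$C^1$'' is simply replaced by ``differentiable''. Finally, in Section 6, we treat the variational problem of \cite{Bl}.

The constant rank qualification is due to Janin \cite{Ja} in finite dimension. For $C^1$ rank theorems with complemented subspaces see \cite{Bl1} and \cite[Theorem 2.5.15]{AMR}; Ma \cite{Ma} also derives a multiplier rule in that setting. Bednarczuk, Le\'sniewski and Rutkowski \cite{BLR1,BLR2} add inequality constraints, which we do not consider, and keep $C^1$ data. Closest to our condition (Im) is the work of B\"orgens, Kanzow, Mehlitz and Wachsmuth \cite[Section 6.2]{BKMW}. They use uniformly closed images as a qualification for $C^1$ equality constraints. With their Proposition 3.3, this gives multipliers in reflexive spaces under weak sequential semicontinuity assumptions. Corollary \ref{cor} contains both this multiplier rule and Blot's.

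The earlier results without continuity of the differential that we know of concern surjective or invertible differentials. See \cite{Ha,SR} in finite dimension, and \cite{Ek2,ES,HZ,La} in Banach spaces. They solve an independent system of equations. In the constant rank case one must also show that the remaining, dependent, equations are satisfied, and this is our main task.

The proofs use Ekeland's principle \cite{Ek1} and the classical Baire category argument on a closed exceptional set. Lemma \ref{global} is an argument of mountain pass type for a function $\|g(\cdot)-y\|$; Katriel \cite{Ka} used such arguments for global inversion. The choice of almost maximal steps in its proof follows Br\'ezis and Browder \cite{BB}. The estimate of a curve by its image, used for the second rank theorem, goes back to John \cite{Jo}.

\section{Notation}
$X,Y,Z$ are real Banach spaces and $A$ is an open subset of $X$. A mapping is \emph{differentiable} on a set when it is Fr\'echet differentiable at each of its points. We write $B(x,r)$ and $\overline B(x,r)$ for the open and closed balls, $[a,b]$ for a segment, $d(x,S)$ for the distance to a set, and $[f=y]$ for $f^{-1}(y)$. The tangent set $T_xS$ consists of the $k\in X$ such that $d(x+tk,S)=o(t)$ as $t\to0$.

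For $T\in\mathcal L(X,Y)$ we set
\[
c(T):=\inf\{c\ge0:\ d(h,\Ker T)\le c\|Th\|\text{ for all }h\in X\}.
\]
This number is finite if and only if $\Ima T$ is closed. A family of operators has \emph{uniformly closed images} when $c(\cdot)$ is bounded on it. The \emph{gap} between subspaces $F,F'$ is the least $\alpha\ge0$ such that $d(w,F')\le\alpha\|w\|$ on $F$ and $d(w,F)\le\alpha\|w\|$ on $F'$.

Throughout, $\theta:=1/100$; this value is not optimized. Given a closed subspace $F$ of $Z$ and $\kappa>0$, we denote by $\mathcal R(F,\kappa)$ the set of the $T\in\mathcal L(X,Z)$ with the following two properties.
\begin{itemize}
\item[(R1)] For each $w\in F$ there is $h\in X$ with $\|h\|\le\kappa\|w\|$ and $\|Th-w\|\le\theta\|w\|$.
\item[(R2)] $d(Th,F)\le\theta\|Th\|$ for all $h\in X$.
\end{itemize}

We use Ekeland's principle \cite{Ek1} in this form. If $S\subset X$ is closed, $\varphi:S\to[0,\infty)$ is continuous, $a\in S$ and $\sigma>0$, then some $z\in S$ satisfies $\varphi(z)\le\varphi(a)$ and $\varphi(x)>\varphi(z)-\sigma\|x-z\|$ for all $x\in S\setminus\{z\}$.

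\section{Rank theorems for differentiable mappings}
\begin{theorem}\label{image}
Let $g:A\to Z$ and $f:A\to Y$ be differentiable, let $F$ be a closed subspace of $Z$, and let $\kappa>0$. Assume that
\[
Dg(x)\in\mathcal R(F,\kappa)\quad\text{and}\quad\Ker Dg(x)\subset\Ker Df(x)\qquad(x\in A).
\]
Then each point of $A$ has a neighborhood $V$ such that, for all $a,b\in V$:
\begin{enumerate}
\item[(i)] $d(g(b)-g(a),F)\le4\theta\|g(b)-g(a)\|$;
\item[(ii)] there is $b'\in A$ with $g(b')=g(a)$, $f(b')=f(a)$ and
\[
\|b'-b\|\le2\kappa\|g(b)-g(a)\|.
\]
\end{enumerate}
In particular, $f$ is a function of $g$ on $V$.
\end{theorem}

\begin{theorem}\label{kernel}
Let $f:A\to Y$ be differentiable, let $E_1$ be a closed subspace of $X$, and let $\kappa,L>0$. Assume that, for all $x\in A$,
\begin{equation}\label{K}
X=E_1+\Ker Df(x),\qquad \|Df(x)\|\le L,\qquad \|h\|\le\kappa\|Df(x)h\|\quad(h\in E_1).
\end{equation}
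Then, for all $\hat x\in A$ and $k\in\Ker Df(\hat x)$, there is a differentiable curve $\gamma$ in $[f=f(\hat x)]$, defined near $0$, with $\gamma(0)=\hat x$ and $\gamma'(0)=k$.
\end{theorem}

We begin with two elementary lemmas.

\begin{lemma}\label{linear}
If $T\in\mathcal R(F,\kappa)$, then $c(T)\le2\kappa$.
\end{lemma}
\begin{proof}
Let $u\in\Ima T$. By (R2) there is $w\in F$ with $\|u-w\|\le2\theta\|u\|$. By (R1) there is then $h$ with $\|h\|\le\kappa(1+2\theta)\|u\|$ and $\|u-Th\|\le4\theta\|u\|$. Since $u-Th\in\Ima T$, we can iterate. Summing gives a preimage of $u$ of norm at most $\kappa\frac{1+2\theta}{1-4\theta}\|u\|\le2\kappa\|u\|$.
\end{proof}

\begin{lemma}\label{baire}
Let $g:A\to Z$ be differentiable, let $P\ne\emptyset$ be closed in $A$, and let $\varepsilon>0$. There is a ball $B(p_0,r)\subset A$, with $p_0\in P$, which has the following property. For each $z\in B(p_0,r/3)$ there is $p\in P$, equal to $z$ if $z\in P$, such that
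\begin{equation}\label{flat}
\|g(x)-g(z)-Dg(p)(x-z)\|\le\varepsilon\big(\|x-z\|+4d(z,P)\big)\qquad(x\in B(p_0,r)).
\end{equation}
\end{lemma}
\begin{proof}
Let $P_n$ be the set of the $p\in P$ such that $B(p,1/n)\subset A$ and
\[
\|g(p+th)-g(p)-t(g(p+h)-g(p))\|\le\varepsilon t\|h\|\qquad(\|h\|<1/n,\ 0<t\le1).
\]
These sets are closed in $P$ because $g$ is continuous, and they cover $P$ because $g$ is differentiable. Since $P$ is a Baire space, there are $n$, $p_0\in P$ and $0<r\le1/(2n)$ with $P\cap B(p_0,r)\subset P_n$. Dividing by $t$ and letting $t\to0$, we get
\[
\|g(x)-g(p)-Dg(p)(x-p)\|\le\varepsilon\|x-p\|
\]
for $p\in P\cap B(p_0,r)$ and $x\in B(p_0,r)$. Given $z\in B(p_0,r/3)$, choose $p\in P$ with $\|p-z\|\le2d(z,P)$. Then $p\in B(p_0,r)$, and we apply the last inequality at $x$ and at $z$.
\end{proof}

Until the end of the proof of Theorem \ref{image} its assumptions are in force. Dividing the norm of $X$ by $\kappa$, we take $\kappa=1$. Call a pair $(a,b)\in A^2$ \emph{regular} if
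\[
d(g(b)-g(a),F)\le\tfrac15\|g(b)-g(a)\|
\]
and if $g(a)=g(b)$ implies $f(a)=f(b)$. Call a point \emph{regular} if all pairs in some neighborhood of it are regular. The set $P$ of nonregular points is closed in $A$. The next lemma turns regularity on arbitrarily small neighborhoods into an estimate at a prescribed scale.

\begin{lemma}\label{global}
Let $[a,b]\subset A$ and $m:=\max_{x\in[a,b]}\|g(x)-g(a)\|$. Assume that
\[
N:=\{x\in X:\ d(x,[a,b])\le20m\}\subset A\setminus P.
\]
Then (i) and (ii) of Theorem \ref{image} hold for $a,b$.
\end{lemma}
\begin{proof}
Put $\psi(x):=\|g(x)-g(a)\|$, $v(x):=d(g(x)-g(a),F)$, and
\[
\Omega:=\{x\in N:\ d(x,[a,b])+20\psi(x)\le20m\},\qquad S:=\{x\in\Omega:\ \psi(x)\le4v(x)\}.
\]
Both sets are closed in $X$, and $[a,b]\subset\Omega$. If $x\in\Omega$, then $\overline B(x,20\psi(x))\subset N$ and
\begin{equation}\label{inv}
x'\in A,\quad\|x'-x\|\le20(\psi(x)-\psi(x'))\quad\Longrightarrow\quad x'\in\Omega.
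\end{equation}
In particular all balls used below lie in $A$. For a ball $B(x,r)\subset A$ set
\[
\omega(x,r):=\sup\{\psi(u)-\max(\psi(u_0),\psi(u_1)):\ u_0,u_1\in B(x,r),\ u\in[u_0,u_1]\}.
\]
This quantity is monotone under inclusion of balls. The function $\psi$ differs by $o(\|u-x\|)$ from the convex function $u\mapsto\|g(x)-g(a)+Dg(x)(u-x)\|$. Hence $\omega(x,r)=o(r)$ as $r\to0$, for each fixed $x$.

For $z,z'\in\Omega$ we call $\delta:=\psi(z)-\psi(z')$ the \emph{drop} of the move from $z$ to $z'$. The move is \emph{admissible} if
\[
0<\delta<\frac{\psi(z)}4,\quad\|z'-z\|<2\delta,\quad|v(z')-v(z)|<4\theta\delta,\quad\omega(z,13\delta)\le\frac\delta2.
\]

\emph{Step 1. For each $z\in\Omega\setminus S$ there is $z'\in\Omega$ such that the move from $u$ to $z'$ is admissible for all $u\in\Omega$ near $z$.}

We have $\psi(z)>0$. Put $e:=(g(z)-g(a))/\psi(z)$ and choose $w\in F$ with $\|w-e\|<1/4$. By (R1) there is $h$ with $\|h\|\le5/4$ and $\|Dg(z)h+w\|\le5\theta/4$. For small $t>0$, the point $z':=z+th$ satisfies $\|g(z')-g(z)+tw\|\le2\theta t$. Therefore
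\[
|v(z')-v(z)|\le2\theta t,\qquad\|g(z')-g(a)-(\psi(z)-t)e\|\le0.27\,t.
\]
So $\delta:=\psi(z)-\psi(z')$ lies between $0.73\,t$ and $1.27\,t$. For small $t$ the three strict conditions of admissibility hold, $z'\in\Omega$ by \eqref{inv}, and $\omega(z,14\delta)\le\delta/4$. For $u$ near $z$ the strict conditions persist, and the new drop $\delta_u$ satisfies $B(u,13\delta_u)\subset B(z,14\delta)$ and $\delta/4\le\delta_u/2$. This proves the claim.

\emph{Step 2. A partition of $\Omega$.}

Define $\Theta:\Omega\to\Omega$ as follows. On $S$ it is the identity. For $z\notin S$, let $\Theta z$ be the end of an admissible move from $z$ whose drop is at least half the supremum of all such drops. No continuity of $\Theta$ is needed. For $z_0\in\Omega$ and $z_n:=\Theta^nz_0$ we have
\begin{equation}\label{chain}
\|z_n-z_0\|\le2(\psi(z_0)-\psi(z_n)),\qquad|v(z_n)-v(z_0)|\le4\theta(\psi(z_0)-\psi(z_n)).
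\end{equation}
The drops are summable, so $(z_n)$ converges to a point $z_\infty=:\Theta^\infty z_0$ of $\Omega$, and \eqref{chain} holds for $n=\infty$. Moreover $z_\infty\in S$. Otherwise Step 1, applied at $z_\infty$, would give for large $n$ admissible moves from $z_n$ with drops bounded away from $0$, whereas the chosen drops tend to $0$.

Set
\[
\Omega_0:=\{z\in\Omega:\ g(\Theta^\infty z)=g(a),\ f(\Theta^\infty z)=f(a)\},\qquad\Omega_1:=\Omega\setminus\Omega_0.
\]
Both sets are invariant under $\Theta$, and $a\in\Omega_0$. By \eqref{chain} and continuity,
\begin{equation}\label{hor}
v\le4\theta\psi\quad\text{on }\overline{\Omega_0}.
\end{equation}
If $b\in\Omega_0$, the lemma follows with $b':=\Theta^\infty b$. Now a segment contained in $\Omega$ which meets both $\Omega_0$ and $\Omega_1$ must meet $\Gamma:=\overline{\Omega_0}\cap\overline{\Omega_1}$. It is thus enough to prove that $\Gamma=\emptyset$. Suppose the contrary. Ekeland's principle gives $x\in\Gamma$ with
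\begin{equation}\label{min}
\psi(u)>\psi(x)-\|u-x\|/20\qquad(u\in\Gamma\setminus\{x\}).
\end{equation}

\emph{Step 3. We have $\psi(x)>0$.}

Suppose that $g(x)=g(a)$. By \eqref{chain}, $\Theta^\infty z\to x$ as $z\to x$ in $\Omega$. The point $x$ is regular, so for $z\in\Omega$ near $x$ the pair $(x,\Theta^\infty z)$ is regular. This gives $v(\Theta^\infty z)\le\psi(\Theta^\infty z)/5$. Since $\Theta^\infty z\in S$, it follows that $\psi(\Theta^\infty z)=0$, and then that $f(\Theta^\infty z)=f(x)$. So a neighborhood of $x$ in $\Omega$ lies in $\Omega_0$ if $f(x)=f(a)$, and in $\Omega_1$ otherwise. This contradicts $x\in\Gamma$.

\emph{Step 4. Contradiction with \eqref{min}.}

The set $I:=\{t\in(0,\psi(x)/2]:\ \omega(x,10t)\le t/2\}$ is nonempty. Fix $t\in I$ with $2t>\sup I$. We claim that, for $i=0,1$, there is
\begin{equation}\label{ui}
u_i\in\Omega_i\cap B(x,10t)\quad\text{with}\quad\psi(u_i)\le\psi(x)-t.
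\end{equation}
Using $x\in\Gamma$ and \eqref{hor}, take $z_0\in\Omega_i$ with
\[
\|z_0-x\|<t,\qquad|\psi(z_0)-\psi(x)|<t,\qquad v(z_0)<5\theta\psi(x),
\]
and put $z_n:=\Theta^nz_0$. If $\psi(z_n)>\psi(x)-t$ for all $n$, then $\psi(z_\infty)\ge\psi(x)/2$, and \eqref{chain} gives
\[
v(z_\infty)\le5\theta\psi(x)+8\theta t\le9\theta\psi(x)<\psi(z_\infty)/4.
\]
This is impossible because $z_\infty\in S$. So there is a first $n\ge1$ with $\psi(z_n)\le\psi(x)-t$. The move from $z_{n-1}$ to $z_n$ is admissible, and its drop satisfies $\delta<\psi(z_0)/4<\psi(x)/2$. By \eqref{chain}, $\|z_{n-1}-x\|<5t$.

If $\delta\ge2t$, then $B(x,10\delta)\subset B(z_{n-1},13\delta)$, whence $\omega(x,10\delta)\le\delta/2$ and $\delta\in I$. This contradicts the choice of $t$. Thus $\delta<2t$ and $\|z_n-x\|<9t$, so $u_i:=z_n$ satisfies \eqref{ui}.

Since $t\in I$, every $u\in[u_0,u_1]$ satisfies
\[
\psi(u)\le\psi(x)-t/2\le\psi(x)-\|u-x\|/20.
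\]
Hence this segment avoids $x$ and, by \eqref{inv}, lies in $\Omega$. It therefore contains a point of $\Gamma\setminus\{x\}$, which violates \eqref{min}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{image}]
It suffices to show that $P=\emptyset$. Indeed, by continuity of $g$, Lemma \ref{global} then applies to all $a,b$ near a given point of $A$.

Suppose that $P\ne\emptyset$, and apply Lemma \ref{baire} with $\varepsilon=1/4000$. We prove that every pair $a,b\in B(p_0,r/20)$ is regular, which contradicts $p_0\in P$. For $\eta>0$ define on $\overline B(p_0,r/2)$
\[
\varphi(x):=\|x-b\|+\eta^{-1}\big(\|g(x)-g(a)\|+\|f(x)-f(a)\|\big).
\]
Ekeland's principle gives a point $z$, depending on $\eta$, such that
\begin{equation}\label{ek}
\varphi(z)\le\|a-b\|,\qquad\varphi(x)\ge\varphi(z)-\tfrac12\|x-z\|\quad(x\in\overline B(p_0,r/2)).
\end{equation}
Put $\ell:=\|b-z\|$ and $\rho:=d(z,P)$. Then $\ell<r/10$ and $\rho\le\|z-p_0\|<3r/20$, so $\overline B(z,\rho)\subset B(p_0,r/2)$. Let $T:=Dg(p)$, with $p$ as in \eqref{flat}. We claim that there is $z^*\in A$ such that
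\begin{equation}\label{claim}
\begin{gathered}
d(g(b)-g(z),F)\le\tfrac15\|g(b)-g(z)\|,\\
f(z^*)=f(z),\qquad\|z^*-b\|\le200\|g(b)-g(z)\|.
\end{gathered}
\end{equation}
This is clear if $\ell=0$, so let $\ell>0$.

\emph{Case 1: $\|T(b-z)\|\ge(\ell+\rho)/100$.} By \eqref{flat}, $g(b)-g(z)$ differs from $T(b-z)$ by at most $\|T(b-z)\|/10$. With (R2) we obtain
\[
\|g(b)-g(z)\|\ge0.9\,\|T(b-z)\|,\qquad d(g(b)-g(z),F)\le0.11\,\|T(b-z)\|.
\]
So \eqref{claim} holds with $z^*=z$.

\emph{Case 2: $\|T(b-z)\|<(\ell+\rho)/100$ and $\rho=0$.} Here $T=Dg(z)$. Lemma \ref{linear} gives $k\in\Ker Dg(z)\subset\Ker Df(z)$ with $\|b-z-k\|\le\ell/50$. As $s\downarrow0$,
\[
\varphi(z+sk)\le\varphi(z)-0.98\,s\ell+o(s).
\]
But \eqref{ek} gives $\varphi(z+sk)\ge\varphi(z)-0.51\,s\ell$. So this case does not occur.

\emph{Case 3: $\|T(b-z)\|<(\ell+\rho)/100$ and $\rho>0$.} Put $s:=\min\{1,\rho/(2\ell)\}$ and $x_1:=z+s(b-z)$. For $x\in[z,x_1]$, \eqref{flat} gives
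\[
\|g(x)-g(z)\|\le\frac{s(\ell+\rho)}{100}+\frac92\varepsilon\rho\le\frac{3\rho}{200}+\frac92\varepsilon\rho\le\frac\rho{50}.
\]
The set $N$ attached to the segment $[z,x_1]$ thus lies in $\overline B(z,9\rho/10)\subset A\setminus P$, and Lemma \ref{global} applies to $z,x_1$. It gives $z^*$ with $g(z^*)=g(z)$, $f(z^*)=f(z)$ and
\[
\|z^*-x_1\|\le2\|g(x_1)-g(z)\|\le\rho/25.
\]
If $s<1$, then $\|x_1-z\|=\rho/2$. Hence $\varphi(z^*)\le\varphi(z)-0.46\,\rho$ and $\|z^*-z\|\le0.54\,\rho$, contrary to \eqref{ek}. So $x_1=b$, and the conclusions of Lemma \ref{global} yield \eqref{claim}.

Now let $\eta\to0$. By \eqref{ek}, $g(z)\to g(a)$ and $f(z)\to f(a)$. The first line of \eqref{claim} gives the inequality required of a regular pair. If $g(a)=g(b)$, the second line gives $z^*\to b$, whence $f(b)=\lim f(z^*)=\lim f(z)=f(a)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{kernel}]
Replace $f$ by $(u,t)\mapsto\kappa f(\hat x+u+tk)$ and increase $L$. We may then assume that $A$ is a ball about the origin of $E_1\times\R$, normed by $\|u\|+|t|$, that $L\ge1$, and that for every $z\in A$
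\[
\|Df(z)\|\le L,\qquad\|D_1f(z)h\|\ge\|h\|,\qquad Df(z)(W(z),1)=0
\]
for a unique $W(z)\in E_1$. Note that $\|W(z)\|\le L$ and $W(0)=0$.

A \emph{slice} is a set $E_1\times\{t\}$. An \emph{arc} is a continuous curve $z(t)=(u(t),t)$ in $A$, defined on an interval. It is a \emph{level arc} if $f$ is constant on it. We need two facts.

(a) \emph{A level arc satisfies $u'(t)=W(z(t))$, and so is $2L$-Lipschitz.} Indeed, for $h:=u(t+s)-u(t)$, differentiability at $z(t)$ gives
\[
\|h-sW(z(t))\|\le\|Df(z(t))(h,s)\|=o(\|h\|+|s|).
\]

(b) \emph{If $\gamma:[0,1]\to A$ is a continuous curve in a slice and $f\circ\gamma$ is $\Lambda$-Lipschitz, then $\gamma$ is $\Lambda$-Lipschitz.} Indeed, differentiability gives
\[
\limsup_{\sigma'\to\sigma}\frac{\|\gamma(\sigma')-\gamma(\sigma)\|}{|\sigma'-\sigma|}\le\Lambda
\]
at every $\sigma$, and the mean value inequality applies.

Call a point \emph{good} if it has a neighborhood $U$, and there is $\tau>0$, with the following properties. Each $z_0=(u_0,t_0)\in U$ lies on a level arc defined on $[t_0-\tau,t_0+\tau]$. Any level arc through $z_0$ agrees with this one where both are defined. Its position at time $t_0+s$ is continuous in $(z_0,s)$.

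Let $P$ now be the set of the points of $A$ which are not good; it is closed in $A$. By (a) and $W(0)=0$, it suffices to prove that $P=\emptyset$. On $A\setminus P$ the level arcs define a continuous local flow. Composing finitely many local flow maps, one sees as usual that the maximal flow has an open domain and is continuous. By (a) and completeness, a trajectory can be continued as long as it stays in a closed subset of $E_1\times\R$ contained in $A\setminus P$.

Suppose that $P\ne\emptyset$, and apply Lemma \ref{baire} to $f$ with $\varepsilon=1/(32L)$. For $z,z'\in B(p_0,r/4)$ in one slice, \eqref{flat} and the lower bound on $D_1f(p)$ give
\begin{equation}\label{slice}
\|z'-z\|\le2\|f(z')-f(z)\|+\frac{d(z,P)}{4L}.
\end{equation}
Fix $\tau\in(0,1]$ with $3L\tau\le r/4$. A $2L$-Lipschitz arc starting in $B(p_0,\tau)$ stays in $B(p_0,r/4)$ during a time $\tau$.

\emph{Approximate arcs.} Let $z_0=(u_0,t_0)\in B(p_0,\tau)$ and $\eta>0$. An \emph{$\eta$-arc} from $z_0$ is a $2L$-Lipschitz arc $z$ starting at $z_0$, defined on some $[t_0,t_1]\subset[t_0,t_0+\tau]$, such that
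\begin{itemize}
\item $\|f(z(t))-f(z_0)\|\le\eta(t-t_0)$ for all $t$;
\item $f\circ z$ is constant on every interval on which $d(z(\cdot),P)>\eta$.
\end{itemize}
Order the $\eta$-arcs by extension. Chains have upper bounds, by completeness, so Zorn's lemma gives a maximal $\eta$-arc. It is defined on all of $[t_0,t_0+\tau]$. Otherwise we could prolong it by a level arc if $z(t_1)\notin P$, and by a short segment of direction $(W(z(t_1)),1)$ if $z(t_1)\in P$.

\emph{Comparison.} Let $z,z'$ be $\eta$-arcs from points $z_0,z_0'\in B(p_0,\tau)$ of one slice. Put $\Delta:=L\|z_0-z_0'\|+2\eta$, so that $\|f(z(t))-f(z'(t))\|\le\Delta$ where both arcs are defined. We claim that there
\begin{equation}\label{comp}
\|z(t)-z'(t)\|\le3L\Delta.
\end{equation}
If $d(z(t),P)\le4L\Delta$, this follows from \eqref{slice}. Otherwise let $s$ be the last time in $[t_0,t]$ at which $d(z(s),P)\le4L\Delta$, or $s:=t_0$ if there is none. In both cases $\|z(s)-z'(s)\|\le3\Delta$, and $d(z(\cdot),P)\ge4L\Delta>\eta$ on $[s,t]$. In particular $z$ is a level arc on $[s,t]$, and $4L\Delta<r/4$.

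The segment $[z(s),z'(s)]$ lies in $A\setminus P$; transport it by the flow. The flow preserves $f$. So, by (b), as long as the transported curve is defined at a time $t'\le t$, it lies within $3L\Delta$ of $z(t')$. It thus stays in the closed set
\[
\{x\in\overline B(p_0,r/2):\ d(x,P)\ge L\Delta\}\subset A\setminus P.
\]
By the continuation property and compactness of the segment, the transport is defined up to time $t$. The trajectory of $z'(s)$ keeps a distance at least $L\Delta>\eta$ from $P$. Near a time at which $z'$ agrees with this trajectory, $z'$ is therefore a level arc. By uniqueness the two agree on all of $[s,t]$. This proves \eqref{comp}.

An $\eta'$-arc is an $\eta$-arc when $\eta'\le\eta$. Hence, by \eqref{comp}, the $\eta$-arcs from $z_0$ defined on $[t_0,t_0+\tau]$ converge uniformly as $\eta\to0$, and the limit is a level arc. Level arcs are $\eta$-arcs for every $\eta$, so they satisfy $\|z(t)-z'(t)\|\le3L^2\|z_0-z_0'\|$. Together with (a), this gives uniqueness and continuous dependence on the starting point. The same argument works backwards in time. So $p_0$ is good, a contradiction.
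\end{proof}

\section{Lagrange multipliers for differentiable constraints}
We now return to problem $(M)$.

\begin{theorem}\label{main}
Let $\hat x$ be a local solution of $(M)$. Assume that $J$ is Fr\'echet differentiable at $\hat x$, that $f$ is differentiable on an open neighborhood $A_0$ of $\hat x$, and that one of the following conditions holds.
\begin{itemize}
\item[(Im)] There are a Banach space $Z$, an operator $Q\in\mathcal L(Y,Z)$, a closed subspace $F\subset Z$ and $\kappa>0$ such that, for all $x\in A_0$,
\[
Q\circ Df(x)\in\mathcal R(F,\kappa)\quad\text{and}\quad\Ima Df(x)\cap\Ker Q=\{0\}.
\]
\item[(Ker)] There are a closed subspace $E_1\subset X$ and $\kappa,L>0$ such that \eqref{K} holds for all $x\in A_0$.
\end{itemize}
Then $\Ima Df(\hat x)$ is closed, $T_{\hat x}[f=0]=\Ker Df(\hat x)$, and there is $\lambda\in Y^*$ with
\[
DJ(\hat x)=\lambda\circ Df(\hat x),\qquad\|\lambda\|\le c(Df(\hat x))\,\|DJ(\hat x)\|.
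\]
Under {\rm(Im)} we also have, for all $a,b$ near $\hat x$,
\begin{equation}\label{eb}
d(b,[f=f(a)])\le2\kappa\|Q(f(b)-f(a))\|.
\end{equation}
\end{theorem}
\begin{proof}
Put $T:=Df(\hat x)$. Differentiability gives $T_{\hat x}[f=0]\subset\Ker T$.

Under (Im), the differentials of $g:=Q\circ f$ and of $f$ have the same kernels on $A_0$. Lemma \ref{linear} gives $c(T)\le2\kappa\|Q\|$, and Theorem \ref{image} gives \eqref{eb}. Taking $a=\hat x$ and $b=\hat x+tk$ with $k\in\Ker T$, we see that $k\in T_{\hat x}[f=0]$. Under (Ker) we have $c(T)\le\kappa$, and the same inclusion follows from Theorem \ref{kernel}.

Thus, for each $k\in\Ker T$, there are feasible points $\hat x+tk+o(t)$ for small $t$ of both signs. Optimality gives $DJ(\hat x)k=0$. Consequently $Th\mapsto DJ(\hat x)h$ is a well-defined linear form on $\Ima T$, of norm at most $c(T)\|DJ(\hat x)\|$. Let $\lambda$ be a Hahn--Banach extension of it.
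\end{proof}

\begin{corollary}\label{cor}
Let $\hat x$ be a local solution of $(M)$, with $J$ Fr\'echet differentiable at $\hat x$ and $f$ differentiable near $\hat x$. Condition {\rm(Im)}, and hence all conclusions of Theorem \ref{main}, hold in each of the following cases.
\begin{enumerate}
\item[(a)] There are a closed subspace $F_2\subset Y$ and $\kappa>0$ such that, for all $x$ near $\hat x$, $\Ima Df(x)\cap F_2=\{0\}$ and each $y\in Y$ belongs to $Df(x)h+F_2$ for some $h$ with $\|h\|\le\kappa\|y\|$.
\item[(b)] $c(Df(x))$ is bounded near $\hat x$, and the gap between $\Ima Df(x)$ and $\Ima Df(\hat x)$ tends to $0$ as $x\to\hat x$.
\item[(c)] $c(Df(x))$ is bounded near $\hat x$, and $Df$ is continuous at $\hat x$.
\item[(d)] $Df$ is continuous at $\hat x$, $F_1:=\Ima Df(\hat x)$ is closed and has a closed complement $F_2$, and $\Ima Df(x)\cap F_2=\{0\}$ for all $x$ near $\hat x$.
\end{enumerate}
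\end{corollary}
\begin{proof}
(a) Take $Z=F=Y/F_2$ and let $Q$ be the quotient mapping. Then $Q\circ Df(x)\in\mathcal R(F,2\kappa)$.

(b) Take $Z=Y$, $Q$ the identity and $F=\Ima Df(\hat x)$. If $c(Df(x))<c_0$ and the gap is less than $\theta$, then $Df(x)\in\mathcal R(F,2c_0)$.

(c) For $u\in\Ima T$ one has $d(u,\Ima T')\le c(T)\|T-T'\|\|u\|$. So (b) applies.

(d) Take $Z=F=F_1$ and let $Q$ be the projection along $F_2$. Fix $\kappa>c(Df(\hat x))$. Then (R2) is trivial, and (R1) holds for $Q\circ Df(x)$ as soon as $\kappa\|Q\|\|Df(x)-Df(\hat x)\|\le\theta$.
\end{proof}

Case (d) contains \cite[Theorem 4.1]{Bl}. Case (c) contains the multiplier rule for equality constraints of \cite{BKMW} recalled in the Introduction. Cases (a) and (b), like (Ker), require no continuity of $Df$.

\section{On the assumptions}
Complex spaces are regarded here as real ones, and $H$ is the complex space $\ell^2$ with its real inner product. The first two examples satisfy our assumptions with a discontinuous differential. They also show that neither of (Im) and (Ker) implies the other.

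\begin{example}
Put $\sigma(r):=r\sin(1/r)$, $\sigma(0):=0$, and $R(y):=e^{i\sigma(\|y\|)}y$ on $H$. Then $DR(0)$ is the identity, and for $y=rn$ with $r>0$ and $\|n\|=1$,
\[
DR(y)h=e^{i\sigma(r)}\big(h+r\sigma'(r)\langle n,h\rangle\,in\big).
\]
Near $0$ the function $r\sigma'(r)$ is bounded and has no limit. So $DR$ is discontinuous at $0$, and its values are invertible with bounded inverses near $0$.

Let $G:\ell^1\to H$ be $C^1$, with $G(0)=0$ and $DG(0)$ onto. Let $j:H\to\ell^\infty$ be a linear isometry, let $e\in\ell^\infty\setminus j(H)$, and put $\Phi(y):=j(y)+\|y\|^2e$. The mapping $f:=\Phi\circ R\circ G$ satisfies Corollary \ref{cor}(b) at $0$, since $\Ima Df(x)=\Ima D\Phi(R(G(x)))$ near $0$. Its differential is discontinuous at $0$. Neither the kernel nor the image of $Df(0)$ is complemented, because $\ell^1$ contains no copy of $\ell^2$ and $\ell^\infty$ contains no complemented copy. In particular (Ker) fails.
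\end{example}

\begin{example}
Put $\alpha(s):=s+2s^2e^{i/s}$, $\alpha(0):=0$, and define $f:\R^2\to\C$ by $f(u,t):=\alpha(u-t^2)$. We have $\alpha'(0)=1$ and $\alpha'(s)=1+(4s-2i)e^{i/s}$ for $s\ne0$. Thus $|\alpha'|\ge1$, and (Ker) holds at $0$ with $E_1=\R\times\{0\}$.

In each neighborhood of $0$, the images $\Ima Df(x)$ run through all real lines of $\C$ through the origin. Under (Im), $Q$ would therefore be injective. By (R2) and (R1), every unit vector of the plane $Q(\C)$ would then lie within $4\theta$ of the line $\Ima(Q\circ Df(0))$, which is impossible.
\end{example}

In the next three examples $0$ is the only feasible point, and the criterion $J=t$ has no multiplier there.

\begin{example}
\emph{Uniformly closed images do not suffice.} Define $f:\R\to\C$ by $f(t):=t^2e^{i/t}$ and $f(0):=0$. Then $f'(0)=0$, and $|f'(t)|=|2t-i|\ge1$ for $t\ne0$. So $Df$ is locally bounded and $c(Df(t))\le1$ everywhere. The gap assumption cannot be removed from Corollary \ref{cor}(b).
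\end{example}

\begin{example}\label{bess}
\emph{The constant $\kappa$ in {\rm(Im)} cannot depend on $x$.} By Bessaga's theorem \cite{Be}, there is a $C^\infty$ diffeomorphism $\chi:H\to H\setminus\{0\}$ which is the identity outside the unit ball. Define $f:H\times\R\to H$ by
\[
f(u,t):=t^2\chi(u/t^2)\quad(t\ne0),\qquad f(u,0):=u.
\]
Then $f(u,t)=u$ when $\|u\|>t^2$, and $\|f(u,t)-u\|\le2t^2$ everywhere. So $f$ is smooth off the origin, and differentiable at the origin with $Df(0)(u,t)=u$. Every $D_1f(u,t)$ is invertible, so every differential is onto with complemented kernel. All assumptions of \cite[Theorem 4.1]{Bl} hold, except the continuity of $Df$ at one point.
\end{example}

\begin{example}
\emph{The bound $L$ cannot be removed from {\rm(Ker)}.} Keep the notation of Example \ref{bess}. The function $\mu(y):=\sup_{s\ge1}\|D(\chi^{-1})(sy)\|$ is locally bounded on $H\setminus\{0\}$. For $z=(u,t)\ne0$ with $|t|\le1$ we have $\|h\|\le\mu(f(z))\|D_1f(z)h\|$.

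With a partition of unity, choose a smooth function $\nu$ on $H\setminus\{0\}$ such that $\|y\|^2\nu(y)\ge\mu(y)$. Let $\Sigma$ be the unit ball of the Hilbert space $H\times\R$. Put $q(y):=\nu(y)(y,1)$ and
\[
\Psi(y):=\Big(y,\big(\|y\|^2e^{i\langle q(y),\xi\rangle}\big)_{\xi\in\Sigma}\Big)\in H\times\ell^\infty(\Sigma,\C),\qquad\Psi(0):=0.
\]
This mapping is injective and differentiable, with injective differentials and $D\Psi(0)h=(h,0)$. For $0<\|y\|\le1$,
\[
\|D\Psi(y)h\|\ge\|y\|^2\|Dq(y)h\|\ge\|y\|^2\nu(y)\,d\big((h,0),\R(y,1)\big)\ge\tfrac12\mu(y)\|h\|.
\]
So $\Psi\circ f$ has the same zeros and the same kernels as $f$. Near $0$ it satisfies the first and third conditions of \eqref{K}, with $E_1=H\times\{0\}$ and $\kappa=2$.
\end{example}

\section{An infinite-horizon variational problem}
Let $\beta\in(0,1)$, $\sigma\in A$, $u_t:A\times A\to\R$ for $t\ge0$, and $g_t:A\to Y$ for $t\ge1$. Following \cite[Section 6]{Bl}, consider
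\[
(\mathcal V)\quad\left\{\begin{array}{rl}
\text{Maximize}&\sum_{t\ge0}\beta^tu_t(x_t,x_{t+1})\\
\text{subject to}&x_0=\sigma,\quad g_t(x_t)=0\quad(t\ge1),
\end{array}\right.
\]
over the bounded sequences in $A$ for which the series converges.

\begin{theorem}
Let $(\hat x_t)$ solve $(\mathcal V)$. Assume the following.
\begin{enumerate}
\item[(a)] Each $u_t$ is Fr\'echet differentiable at $(\hat x_t,\hat x_{t+1})$, and these differentials are bounded uniformly in $t$.
\item[(b)] Each $g_t$ is differentiable near $\hat x_t$ and satisfies {\rm(Im)} or {\rm(Ker)} there. The neighborhoods and all other data may depend on $t$.
\item[(c)] $\sum_{t\ge1}\beta^tc(Dg_t(\hat x_t))<\infty$.
\end{enumerate}
Then there are $p_t\in Y^*$ with $\sum_{t\ge1}\|p_t\|<\infty$ such that, for all $t\ge1$,
\[
\beta^tD_1u_t(\hat x_t,\hat x_{t+1})+\beta^{t-1}D_2u_{t-1}(\hat x_{t-1},\hat x_t)=p_t\circ Dg_t(\hat x_t).
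\]
\end{theorem}
\begin{proof}
As in \cite{Bl}, we vary one term of the sequence. The point $\hat x_t$ maximizes
\[
x\mapsto\beta^{t-1}u_{t-1}(\hat x_{t-1},x)+\beta^tu_t(x,\hat x_{t+1})
\]
on $[g_t=0]$. Theorem \ref{main} gives $p_t$ satisfying the equation. By (a) it also gives $\|p_t\|\le C\beta^{t-1}c(Dg_t(\hat x_t))$, with $C$ independent of $t$. Summability follows from (c).
\end{proof}

This contains \cite[Theorem 6.1]{Bl}, without its assumptions of continuity and equicontinuity on the differentials.

\begin{thebibliography}{99}
\bibitem{AMR} R. Abraham, J. E. Marsden and T. Ratiu, \emph{Manifolds, Tensor Analysis, and Applications}, 2nd ed., Springer, 1988.
\bibitem{BLR1} E. M. Bednarczuk, K. W. Le\'sniewski and K. E. Rutkowski, \emph{On tangent cone to systems of inequalities and equations in Banach spaces under relaxed constant rank condition}, ESAIM Control Optim. Calc. Var. 27 (2021), article 9.
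\bibitem{BLR2} E. M. Bednarczuk, K. W. Le\'sniewski and K. E. Rutkowski, \emph{Abadie condition for infinite programming problems under Relaxed Constant Rank Constraint Qualification Plus}, arXiv:2112.07460.
\bibitem{Be} C. Bessaga, \emph{Every infinite-dimensional Hilbert space is diffeomorphic with its unit sphere}, Bull. Acad. Polon. Sci. S\'er. Sci. Math. Astronom. Phys. 14 (1966), 27--31.
\bibitem{Bl1} J. Blot, \emph{The rank theorem in infinite dimension}, Nonlinear Anal. 10 (1986), 1009--1020.
\bibitem{Bl} J. Blot, \emph{Rank theorem in infinite dimension and Lagrange multipliers}, arXiv:1710.02054.
\bibitem{BKMW} E. B\"orgens, C. Kanzow, P. Mehlitz and G. Wachsmuth, \emph{New constraint qualifications for optimization problems in Banach spaces based on asymptotic KKT conditions}, SIAM J. Optim. 30 (2020), 2956--2982.
\bibitem{BB} H. Br\'ezis and F. E. Browder, \emph{A general principle on ordered sets in nonlinear functional analysis}, Adv. Math. 21 (1976), 355--364.
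\bibitem{Ek1} I. Ekeland, \emph{On the variational principle}, J. Math. Anal. Appl. 47 (1974), 324--353.
\bibitem{Ek2} I. Ekeland, \emph{An inverse function theorem in Fr\'echet spaces}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 28 (2011), 91--105.
\bibitem{ES} I. Ekeland and \'E. S\'er\'e, \emph{A local surjection theorem with continuous inverse in Banach spaces}, Rend. Lincei Mat. Appl. 35 (2024), 1--15.
\bibitem{Ha} H. Halkin, \emph{Implicit functions and optimization problems without continuous differentiability of the data}, SIAM J. Control 12 (1974), 229--236.
\bibitem{HZ} M. Hamamdjiev and N. Zlateva, \emph{Hadamard inverse mapping theorem for certain continuously Gateaux differentiable mappings}, arXiv:2611.22939.
\bibitem{Ja} R. Janin, \emph{Directional derivative of the marginal function in nonlinear programming}, Math. Programming Stud. 21 (1984), 110--126.
\bibitem{Jo} F. John, \emph{On quasi-isometric mappings, I}, Comm. Pure Appl. Math. 21 (1968), 77--110.
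\bibitem{Ka} G. Katriel, \emph{Mountain pass theorems and global homeomorphism theorems}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 11 (1994), 189--209.
\bibitem{La} S. Lakzian, \emph{A generalization of the inverse mapping theorem in infinite dimensions}, arXiv:2604.10002.
\bibitem{Ma} J. Ma, \emph{A principle for critical point under generalized regular constraint and ill-posed Lagrange multipliers under non-regular constraints}, arXiv:1105.1880.
\bibitem{SR} J. Saint Raymond, \emph{Local inversion for differentiable functions and the Darboux property}, Mathematika 49 (2002), 141--158.
\end{thebibliography}
\end{document}
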